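# A Short Proof of the Bicriteria Guarantee for Fair Happiness Maximizing Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The fair happiness maximizing set problem (FairHMS) asks for $k$ tuples that represent a database well under every nonnegative linear utility function and meet lower and upper quotas for each group. Zheng, Ma, Ma, Wang, and Wang proved a bicriteria approximation guarantee for it through a reduction to robust submodular maximization over a matroid.

We give an elementary, self-contained proof. A direct pairing of tuples shows that one greedy round covers half of anything that a feasible set can cover. The guarantee then follows from a single loop: keep a round if it halves the set of unserved utility vectors, and lower the target happiness if it does not. This loop is deterministic, is faster than the original algorithm, and eliminates one of its two error parameters. The same pairing also proves the theorem for the original algorithm.

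## 1 Introduction

When the preferences of users are unknown, a database can be summarized by a few tuples among which every user finds a nearly best one. The *minimum happiness ratio* measures such a summary by its least satisfied user [13, 14]. If the tuples describe people, the summary should also represent each demographic group. Zheng et al. [14] formalized this requirement as FairHMS, which is NP-hard from dimension three on.

Their main result [14, Theorem 4.6] concerns $n$ tuples in any constant dimension $d$ and parameters $\delta,\varepsilon\in(0,1)$. It states that their algorithm BiGreedy is an

$$\Big(O\big(d\log\tfrac1{\delta\varepsilon}\big),\ 1-\varepsilon-\tfrac{\delta}{\mathtt{OPT}}\Big)\text{-bicriteria approximation with running time } O\big(nk\varepsilon^{-2}\delta^{-d}\log^2\tfrac1\delta\big).$$

Their proof passes to a net on the sphere, truncates and averages the happiness ratios to obtain a submodular function, and solves a separate problem for each guess of the optimum. Its central step rests on three outside results: the quotas induce a matroid [9], greedy is a $1/2$-approximation for monotone submodular maximization over a matroid [11], and this bound can be amplified by repetition [2].

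We replace these three results by one counting argument, which pairs the greedy choices with the optimal tuples group by group. Two further observations remove the remaining machinery. A utility vector that has been served stays served when the target is lowered, so the computation never has to restart. Also, scores are monotone in the weights, so rounding weights *up* to integers does the work of the spherical net. The paper makes three contributions.

- We prove directly that one fair greedy round covers at least half of any set that a feasible solution covers. (Section 3)
- We deduce the bicriteria guarantee, with happiness $\mathtt{OPT}-\delta$ and time $O(nk\delta^{-d})$, for a one-loop algorithm called HalfCov. Theorems 3.1 and 4.1 are the entire proof, and they use no outside result. (Section 4.1)
- We add two independent supplements. One proves the theorem for BiGreedy itself. The other makes the constant in the size bound independent of $d$. (Sections 4.2 and 4.3)

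## 2 Preliminaries

**Data and Scoring Model:** The database $\mathcal D$ consists of $n$ tuples in $\mathbb R^d_+$, where $d\ge2$. The best score for a utility vector $u\in\mathbb R^d_+$ is $w(u)=\max_{p\in\mathcal D}\langle u,p\rangle$. The function $w$ is monotone, subadditive, and positively homogeneous. As in [1, 14], every attribute is scaled to have maximum $1$, so that

$$\max_i u[i]\ \le\ w(u)\ \le\ \sum_i u[i].\tag{1}$$

For $S\subseteq\mathcal D$ and $u\neq0$, the happiness ratio and the minimum happiness ratio are

$$hr(u,S)=\max_{p\in S}\frac{\langle u,p\rangle}{w(u)},\qquad mhr(S)=\min_{u\in\mathbb R^d_+\setminus\{0\}}hr(u,S),$$

with $hr(u,\emptyset)=0$. Asymptotic bounds are for constant $d$, as in [14], and logarithms inside them are taken to be at least $1$.

**Fairness Model:** The database is partitioned into groups $\mathcal D_1,\dots,\mathcal D_C$ with integer quotas $l_c\le h_c$. A set $B$ is *feasible* if $|B|=k$ and $l_c\le|B\cap\mathcal D_c|\le h_c$ for all $c$. We assume that a feasible set exists and, without loss of generality, that $h_c\le|\mathcal D_c|$. In particular, $\sum_c l_c\le k\le\sum_c h_c$.

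**Problem Formulation:** FairHMS asks for a feasible set $S^*$ whose value $\mathtt{OPT}=mhr(S^*)$ is largest. Call $S$ *$r$-fair* if

$$|S|\le rk\quad\text{and}\quad\min\{r\,l_c,|\mathcal D_c|\}\le|S\cap\mathcal D_c|\le r\,h_c\quad\text{for all }c.$$

These are the scaled quotas of [14], with the necessary proviso that a group cannot supply more tuples than it has. An *$(\alpha,\beta)$-bicriteria approximation* returns an $r$-fair set $S$ with $r\le\alpha$ and $mhr(S)\ge\beta\cdot\mathtt{OPT}$.

A union of feasible sets $B_1,\dots,B_r$ becomes $r$-fair after *padding*: add arbitrary tuples until each group $c$ has $\min\{\sum_i|B_i\cap\mathcal D_c|,\,|\mathcal D_c|\}$ of them. Padding cannot decrease $mhr$.

## 3 Fair Covering in One Round

Suppose that each tuple $p$ *covers* a subset $R(p)$ of a set $U$. We write $|\cdot|$ for the size of a subset of $U$. Size means cardinality, except in Section 4.2, where it means total length.

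Algorithm 1 selects $k$ tuples greedily. It enforces the lower quotas by reserving seats (Line 1) and the upper quotas by a cap (Line 3).

> **Algorithm 1: FairRound$(U)$**
>
> 1. Set up $k$ seats. Reserve $l_c$ of them for each group $c$, and call the rest *open*. Let $B\gets\emptyset$.
> 2. **For** $i=1,\dots,k$:
> 3. &emsp; Call group $c$ *eligible* if $|B\cap\mathcal D_c|<h_c$ and some free seat is open or reserved for $c$.
> 4. &emsp; Among the tuples outside $B$ in eligible groups, pick a tuple $p_i$ that covers the most of what $B$ leaves uncovered.
> 5. &emsp; Add $p_i$ to $B$. Give it a seat reserved for its group if one is free, and an open seat otherwise.
> 6. **Return** $B$.

**Theorem 3.1.** *FairRound returns a feasible set $B$. If some feasible set $T$ covers $U$, then $B$ covers at least half of $U$.*

*Proof.* A free reserved seat makes its group eligible, since $l_c\le h_c$. A free open seat makes some group eligible, since $k\le\sum_ch_c$. An eligible group has a tuple outside $B$, since $h_c\le|\mathcal D_c|$. Hence all seats are filled, and $B$ is feasible.

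Order $T$ arbitrarily. For all $c$ and $j$, pair the $j$-th pick from group $c$ with the $j$-th tuple of $T\cap\mathcal D_c$ whenever both exist. Pair off the leftovers of $B$ and $T$ arbitrarily, and let $t_i$ be the partner of $p_i$.

We claim that the group of $t_i$ was eligible at step $i$. This is clear when $p_i$ and $t_i$ are in the same group. Otherwise both are leftovers, say $p_i\in\mathcal D_a$ and $t_i\in\mathcal D_b$. Then $p_i$ came after at least $|T\cap\mathcal D_a|\ge l_a$ picks from its own group, so it took an open seat. Group $b$ received fewer than $|T\cap\mathcal D_b|\le h_b$ picks in the entire round, so it was eligible for that seat.

Let $U'$ be the part of $U$ that is uncovered at the end. Step $i$ newly covers at least $|R(t_i)\cap U'|$. Indeed, this quantity is zero if $t_i\in B$, and otherwise $t_i$ was a candidate at step $i$. Summing over $i$ and using that $T$ covers $U'$, we get

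$$|U|-|U'|\ \ge\ \sum_{i=1}^k|R(t_i)\cap U'|\ \ge\ |U'|.\qquad\square$$

**Complexity Analysis:** For finite $U$, each of the $k$ steps tests at most $n$ tuples against $U$. With constant-time tests, a round takes $O(nk|U|)$ time.

## 4 Algorithms in MD

Section 4.1 completes the short proof of the guarantee on multi-dimensional data. Section 4.2 treats BiGreedy, and Section 4.3 sharpens the dependence on $d$.

### 4.1 The HalfCov Algorithm

Algorithm 2 takes as utility vectors the integer points on the outer faces of a cube (Line 1). It maintains the set $U$ of vectors not yet served and a target happiness $\tau$. Every iteration either halves $U$ (Line 5) or lowers $\tau$ (Line 6).

> **Algorithm 2: HalfCov$(\delta)$**
>
> 1. Let $q\gets\lceil2/\delta\rceil$ and $\mathcal N\gets\{v\in\mathbb Z^d_{\ge0}:\max_iv[i]=dq\}$.
> 2. Let $U\gets\mathcal N$, $S\gets\emptyset$, and $\tau\gets1$.
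> 3. **While** $U\ne\emptyset$:
> 4. &emsp; $B\gets$ FairRound$(U)$, where $p$ covers $v$ iff $\langle v,p\rangle\ge\tau\,w(v)$.
> 5. &emsp; **If** $B$ covers at least half of $U$, add $B$ to $S$ and delete the covered vectors from $U$.
> 6. &emsp; **Else** $\tau\gets\tau-1/q$.
> 7. **Return** $S$, padded.

**Theorem 4.1.** *HalfCov runs in $O(nk\delta^{-d})$ time and returns an $r$-fair set $S$ with*

$$r\le1+d\log_2(dq+1)\qquad\text{and}\qquad mhr(S)\ge\mathtt{OPT}-\delta.$$

*Proof.* Line 5 adds a feasible set and at least halves $U$. It is therefore executed $r\le1+\log_2|\mathcal N|$ times, where $|\mathcal N|\le(dq+1)^d$.

If $\tau\le\mathtt{OPT}$, then $S^*$ covers $U$, and the test in Line 5 succeeds by Theorem 3.1. So Line 6 is executed only when $\tau>\mathtt{OPT}$, and hence at most $q$ times. The final $\tau$ is nonnegative and at least $\mathtt{OPT}-1/q$. Since $\tau$ never increases, $S$ covers all of $\mathcal N$ at this final target.

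Now scale an arbitrary nonzero utility vector $u$ so that $\max_iu[i]=dq$. Then $w(u)\ge dq$ by (1). Round the coordinates of $u$ up to get $v\in\mathcal N$, and let $p\in S$ cover $v$. As $p\in[0,1]^d$ and $w(v)\ge w(u)$,

$$\langle u,p\rangle\ \ge\ \langle v,p\rangle-d\ \ge\ \tau\,w(u)-d\ \ge\ (\tau-1/q)\,w(u).$$

Thus $mhr(S)\ge\mathtt{OPT}-2/q\ge\mathtt{OPT}-\delta$.

Finally, there are at most $q+r=O(1/\delta)$ iterations. Each takes $O(nk|\mathcal N|)$ time, and $|\mathcal N|\le d(dq+1)^{d-1}=O(\delta^{1-d})$. $\square$

For constant $d$ we have $r=O(d\log\frac1\delta)$. Theorem 4.1 therefore meets all three bounds quoted in Section 1, for every $\varepsilon$ at once.

### 4.2 The BiGreedy Algorithm

We first recall the algorithm of [14]. It starts from an *$\eta$-net* with $\eta=\frac{\delta}{d(2-\delta)}$. This is a set $\mathcal N$ of $m=O(\delta^{-d})$ nonnegative unit vectors such that every nonnegative unit vector is within angle $\eta$ of one of them. Put

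$$\gamma=\Big\lceil\log_2\frac{2m}\varepsilon\Big\rceil,\qquad F_\tau(S)=\sum_{v\in\mathcal N}\min\{hr(v,S),\tau\}.$$

For each $\tau=(1-\varepsilon/2)^j\ge1/m$ with $j=0,1,\dots$, BiGreedy starts from $S=\emptyset$ and runs up to $\gamma$ rounds. A round starts from $B=\emptyset$. For as long as possible, it adds to both $B$ and $S$ a tuple outside $S$ that increases $F_\tau(S)$ the most, subject to

$$\sum_c\max\{|B\cap\mathcal D_c|,l_c\}\le k\qquad\text{and}\qquad|B\cap\mathcal D_c|\le h_c\ \text{ for all }c.\tag{2}$$

The set $S$ is *accepted* as soon as a round ends with $F_\tau(S)\ge m\tau-\varepsilon\tau/2$. The output is the accepted set with the largest $mhr$. If no set is accepted, we let the output be any feasible set.

One point of interpretation is needed. The pseudocode in [14] measures gains against the current round alone. We measure them against all of $S$, as does the algorithm of [2] whose analysis is invoked in [14]. Otherwise, on a database with many copies of each tuple, every round could repeat the first.

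We use a routine estimate on nets, essentially that of [1, 14]. It is proved in Appendix A.1.

**Lemma 4.2.** *We have $m>1/\delta$, and every $S$ satisfies $mhr(S)\ge\min_{v\in\mathcal N}hr(v,S)-\delta$.*

**Theorem 4.3** ([14, Theorem 4.6])**.** *BiGreedy is an $\big(O(d\log\frac1{\delta\varepsilon}),\,1-\varepsilon-\frac\delta{\mathtt{OPT}}\big)$-bicriteria approximation, and it takes $O(nk\varepsilon^{-2}\delta^{-d}\log^2\frac1\delta)$ time.*

*Proof.* Fix $\tau$. Give each $v\in\mathcal N$ its own copy of the segment $(0,\tau]$, and let $p$ cover the part of it up to $hr(v,\{p\})$. Then $F_\tau(S)$ is the total length covered by $S$.

A round of BiGreedy is a run of FairRound on the uncovered part. Indeed, the sum in (2) counts all reserved seats plus the open seats needed, so (2) is the eligibility rule. Tuples from earlier rounds cover nothing new, so avoiding them only breaks ties. If BiGreedy ends a round early, every eligible group already lies inside $S$, and letting FairRound finish does not change $S$. As only exhausted groups have tuples reused, $S$ is $r$-fair after $r$ rounds. Here $r\le\gamma=O(d\log\frac1{\delta\varepsilon})$.

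We may assume $(1-\varepsilon)\mathtt{OPT}>\delta$, since otherwise the claim about $mhr$ is trivial. As $\delta>1/m$, the algorithm tries some $\tau\in[(1-\varepsilon/2)\mathtt{OPT},\mathtt{OPT}]$. For this $\tau$, the set $S^*$ covers all the segments. By Theorem 3.1, $\gamma$ rounds would leave an uncovered length of at most $m\tau2^{-\gamma}\le\varepsilon\tau/2$. So a set $S$ is accepted, and it misses at most $\varepsilon\tau/2$ of any one segment. Lemma 4.2 gives

$$mhr(S)\ \ge\ (1-\varepsilon/2)\tau-\delta\ \ge\ (1-\varepsilon)\mathtt{OPT}-\delta,$$

and the output is at least as good.

There are $O(\varepsilon^{-1}\log m)$ values of $\tau$. Each needs at most $\gamma=O(\varepsilon^{-1}\log m)$ rounds of $O(nkm)$ time. The product is within the stated bound, as are the costs of building the net and comparing the accepted sets (Appendix A.2). $\square$

### 4.3 Early Stopping

The bound on $r$ in Theorem 4.1 contains a term of order $d\log d$. So does the number $\gamma$ in BiGreedy, whose net has radius of order $\delta/d$. This term is harmless for constant $d$, and it can be removed altogether. The reason is that one badly served utility vector forces many grid vectors to be unserved, so the loop can stop before $U$ is empty.

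Let HalfCov+ be Algorithm 2 with two changes. Line 1 uses

$$\mathcal N=\{v\in\mathbb Z^d_{\ge0}:\ 2dq\le w(v)\le2dq+2d\},$$

and the loop runs only while $|U|\ge|\mathcal N|/(2q+3)^d$.

**Theorem 4.4.** *HalfCov+ satisfies Theorem 4.1 with $r\le1+d\log_2(9/\delta)$.*

*Proof.* The stopping rule gives $r\le1+d\log_2(2q+3)$, and $2q+3\le9/\delta$. The analysis of $\tau$ is unchanged.

Let $V$ be the volume of $K=\{x\in\mathbb R^d_+:w(x)\le d\}$. By (1), $1\le V\le d^d$. The unit cubes $v+[0,1)^d$ with $v\in\mathcal N$ are disjoint and lie in the region $2qd\le w\le(2q+3)d$. Hence

$$|\mathcal N|\le\big((2q+3)^d-(2q)^d\big)V.$$

So $|U|<V$ at termination, and $|\mathcal N|=O(\delta^{1-d})$. We can list $\mathcal N$ by scanning $\{0,\dots,2dq+2d\}^d$ in $O(n\delta^{-d})$ time, and the running time follows as before.

Scale a nonzero utility vector $u$ so that $w(u)=2dq$. Rounding up the points of $u+K$ yields at least $V$ distinct integer vectors, because each arises from a region of volume at most $1$. Every such vector $v$ has $v\ge u$ and $w(v-u)\le2d$, so it belongs to $\mathcal N$. Since $|U|<V$, one of them is covered by some $p\in S$. For this $v$,

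$$\langle u,p\rangle\ \ge\ \langle v,p\rangle-2d\ \ge\ (\tau-1/q)\,w(u)\ \ge\ (\mathtt{OPT}-\delta)\,w(u).\qquad\square$$

## 5 Related Work

**Regret Minimization and Covering:** Regret minimizing sets were introduced by Nanongkai et al. [13]. Agarwal et al. [1] and Asudeh et al. [3] discretized the utility space and fixed a threshold to obtain a hitting set or set cover problem. HalfCov adopts this view, which those papers developed without quotas. Dehghankar et al. [8] studied fair $\varepsilon$-nets and geometric hitting sets, with an application to rank-regret representatives. FairHMS, BiGreedy, and the statement of Theorem 4.3 are due to Zheng et al. [14]. The choice of $\tau$ and the count of operations in our proof of that theorem follow theirs. We know of no other proof of it.

**Greedy Selection under Quotas:** The statement of Theorem 3.1 is not new. It follows from the theorem of Fisher, Nemhauser, and Wolsey [11], applied to the fairness matroid of El Halabi et al. [9]. The last paragraph of our proof is the standard charging argument; see Chekuri and Kumar [5] for coverage with group budgets. Truncation for max-min objectives is due to Krause et al. [12]. Repeated greedy rounds were analyzed by Anari et al. [2], and they also appear in Feldman and Kuhnle [10] and, for the fairness matroid, in Chen et al. [6].

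The language of reserved and open seats is borrowed from reserve systems in school choice. The volume comparison in Section 4.3 is a lattice version of the argument that Blum and Kalai [4] used to analyze Cover's universal portfolios [7]. What we add is the explicit pairing, which handles both kinds of quota without matroid exchange, and its combination with upward rounding in a loop that never restarts.

## 6 Conclusion

We derived the bicriteria guarantee for FairHMS from one pairing argument and one rounding inequality. The resulting algorithm is deterministic, has no parameter $\varepsilon$, and runs in $O(nk\delta^{-d})$ time. The same pairing proves the original theorem for BiGreedy, and early stopping reduces the size factor to $1+d\log_2(9/\delta)$ in every dimension.

## A Missing Proofs

This appendix is needed only for Section 4.2.

### A.1 Proof of Lemma 4.2

The quarter circle between the first two coordinate axes has length $\pi/2$. Its points within angle $\eta$ of a single net vector lie in an arc of length at most $2\eta\le\delta$. Hence $m\delta\ge\pi/2>1$.

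Let $u\in\mathbb R^d_+$ be a unit vector, and choose $v\in\mathcal N$ within angle $\eta$ of it. Then $\|u-v\|\le\eta$. Every tuple has $\|p\|\le\sqrt d$, and $w(v)\ge1/\sqrt d$ by (1). So $|\langle u-v,p\rangle|\le\rho\,w(v)$ for all $p$, where $\rho=d\eta=\delta/(2-\delta)$. Since $0\le hr\le1$,

$$hr(u,S)\ \ge\ \frac{hr(v,S)-\rho}{1+\rho}\ \ge\ hr(v,S)-\frac{2\rho}{1+\rho}\ =\ hr(v,S)-\delta.\qquad\square$$

### A.2 The First and Last Steps of BiGreedy

**Building the net.** In [14] the net is sampled at random, and the guarantee is conditional on the sample being a net. Theorem 4.3 holds for any net of the stated size, and one can also be built deterministically. Take the vectors in $\mathbb Z^d_{\ge0}$ whose largest coordinate is $M=\lceil2\sqrt d/\eta\rceil$, and normalize them. Rounding up a vector $u\ge0$ with $\max_iu[i]=M$ turns it by an angle $\theta\le\pi/2$ with $\sin\theta\le\sqrt d/M$. Hence $\theta\le2\sin\theta\le\eta$, and we obtain an $\eta$-net of size $O(\delta^{1-d})$.

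**Comparing the accepted sets.** The simplest choice is to compare them by $\min_{v\in\mathcal N}hr(v,S)$. This adds nothing to the asymptotic cost, and the proof of Theorem 4.3 still applies, because it obtains its bound through this quantity.

Comparison by the exact value of $mhr$, as prescribed in [14], also fits the time bound. We have

$$\frac1{mhr(S)}=\max_{p\in\mathcal D}\ \sup\big\{\langle u,p\rangle:\ u\ge0,\ \langle u,s\rangle\le1\text{ for all }s\in S\big\},$$

with $1/0=\infty$. A linear program with a fixed number of variables can be solved in time linear in its number of constraints [15]. Each accepted set is therefore evaluated in $O(n\gamma k)$ time, which is within the $O(nkm\gamma)$ already charged for its value of $\tau$.
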